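# Approximating Subgame-Perfect Payoff Sets with Many Players and Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Murray and Gordon showed that set-valued dynamic programming converges to the value vectors that given punishment equilibria can sustain in a discounted stochastic game. With $P$ players, discount factor $\gamma$ and accuracy $\varepsilon$, the published general guarantees for such methods are polynomial in $(\varepsilon(1-\gamma))^{-P}$. We give an algorithm that lists subgame-perfect $\varepsilon$-equilibria whose normalized values come within $\varepsilon$ of every vector in this set. It applies to explicitly tabulated games with perfect monitoring, where joint actions are drawn by public randomization or by a mediator. On an input of $L$ bits with $m$ state-action pairs, it runs in time
$$\min\big\{\mathrm{poly}(L)\,(P/\varepsilon)^{O(P)},\ L^{O(\varepsilon^{-2}\log m)}\big\}.$$
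The discount factor matters only through its bit length. At fixed accuracy, the time is quasi-polynomial for any number of players, and the Exponential Time Hypothesis rules out time $L^{O((\log L)^{1-t})}$ for every $t>0$. If no punishments are given and every state has an equilibrium, we approximate the whole equilibrium set within the same bounds, with $L/(\varepsilon(1-\gamma))$ in place of $L$.

**Keywords:** stochastic games, subgame-perfect equilibria, approximation schemes.

## 1 INTRODUCTION

We consider self-interested agents who act in a common stochastic environment and can coordinate through a random device. Before they choose a joint plan, they need to know which value vectors are attainable by plans that nobody will want to abandon.

Murray and Gordon [1] answered this question in the limit. Given a punishment equilibrium for each player, their algorithm repeatedly backs up a set of value vectors at each state and discards the unenforceable ones. Their main theorem says that the sets converge to the values attainable in subgame-perfect equilibrium with those punishments. It does not bound the work needed to reach a given accuracy.

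Later work supplied such bounds. The strongest general one we know, due to Gan and Majumdar [2], is polynomial in the input size and in $(\varepsilon(1-\gamma))^{-P}$. This form is natural for step-by-step backups. A rounding error is made in every period, so each set must be stored at resolution about $\varepsilon(1-\gamma)$, and each set has $P$ dimensions. The bound is exponential in the bit length of $\gamma$ even for two players. It is also exponential in $P$, although the game may be small when few players move at a time.

We remove both exponential dependences from Murray and Gordon's problem. The continuation values of a plan form a bounded martingale, so in expectation they make only a limited number of substantial moves, however long the game lasts. We cut play into *phases* during which the value hardly moves, and describe each phase by linear constraints on expected visit counts. Rounding then happens once per phase. When there are many players, we also replace the grid of value vectors by short sequences of multiplicative-weights corrections. One linear program handles a whole tree of such sequences, so rounding errors do not build up along its branches.

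The outcome is an approximation scheme that is fully polynomial for any fixed number of players, with $\gamma$ written in binary, and quasi-polynomial for an arbitrary number. We show that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH). We also show how to compute the punishments, at a cost that depends on $1/(1-\gamma)$ but does not raise it to the power $P$.

## 2 BACKGROUND

### 2.1 STOCHASTIC GAMES

A game has a finite state set $S$ and players $1,\dots,P$. At state $s$, player $p$ has a finite action set $A_p(s)$, and $A(s)=\prod_pA_p(s)$. Joint action $a$ yields rewards $R(s,a)\in[0,1]^P$ and leads to state $s'$ with probability $T(s'\mid s,a)$. Values are normalized: a play is worth $(1-\gamma)\sum_{t\ge0}\gamma^tR(s_t,a_t)$, where $0<\gamma<1$.

All data are rational and are listed in tables. We write $L$ for the bit length of the input and $m=\sum_s|A(s)|\ge2$. The norm $\|\cdot\|$ is the maximum norm, and we take $1/\varepsilon$ to be an integer greater than 1.

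### 2.2 EQUILIBRIA

A *policy* tells a device how to draw, after each public history, a recommended joint action $a$ and a memory symbol from a countable set. We treat two models together.

- In the *public model*, every player is told $a$. This is the model of [1, 4].
- In the *private model*, player $p$ is told only $a_p$, as in [2, 5, 6].

We identify a player's *message* with the set $I\subseteq A(s)$ of joint actions consistent with what she is told. The players then act as they wish. At the end of the period the device's draw, the actions and the new state become public.

A policy is an *$\varepsilon$-equilibrium* if, after every public history and every message of positive probability, no player can raise her conditional expected value by more than $\varepsilon$. Histories containing deviations are included, and the player may change her entire future strategy. An *equilibrium* is a $0$-equilibrium.

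Let $\mathbf V^*(s)$ be the set of equilibrium values from $s$. In the public model these are the subgame-perfect values in pure actions with public randomization. In the private model they are the subgame-perfect correlated values.

Murray and Gordon assume that an exact subgame-perfect equilibrium is supplied for punishing each player $p$. It may use independent mixing. We need only its values $w_p(s)$ to player $p$, which we take to be rational and count as part of the input. A *trigger policy* switches to $p$'s punishment after the first period in which she disobeys. If several players disobey together, the lowest-numbered one is punished. Let $\mathbf V^w(s)$ be the set of values of trigger policies that are equilibria. It contains the limit of Murray and Gordon's iteration [1, Lemma 12].

**Definition.** An *$\varepsilon$-cover* of a family of sets $\mathbf V(s)$ gives, for each $s$, a finite list of $\varepsilon$-equilibria from $s$ and their exact values, such that every vector of $\mathbf V(s)$ is within $\varepsilon$ of a listed value. The policies are explicit finite-state controllers, which may hand over to the supplied punishments.

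A cover approximately optimizes every Lipschitz objective at once. For example, it contains a policy whose Nash bargaining product is at most $P\varepsilon$ below the best exact one.

### 2.3 RELATED WORK

Set-valued iteration goes back to Abreu, Pearce and Stacchetti [3]. Abreu, Brooks and Sannikov [4] accelerate it in the public model by combining it with policy iteration. Murray and Gordon [5] extend it to correlated equilibria, and MacDermed and coauthors [6, 7] develop polytope approximations.

Gan and Majumdar [2] prove the bound quoted above in the private model, without supplied punishments. They obtain polynomial dependence on $P$ in turn-based games when the discount factor and accuracy are constants. They also show that approximate optimization in their model is NP-hard if no slack in incentives is allowed. We follow them in comparing approximate equilibria with exact ones. Our gains concern growing $P$ or growing $1/(1-\gamma)$; we claim no better exponent of $1/\varepsilon$ when both are fixed.

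Zhang, Cheng and Conitzer [8] obtain logarithmic dependence on the accuracy for two-player turn-taking games with a finite horizon. Hörner et al. [9] characterize the limit $\gamma\to1$ when the limiting set is independent of the state. We make no assumption on the transitions.

Several of our tools are borrowed. The use of one punishment per player is due to Abreu [10], and linear programs over visit counts are standard for constrained MDPs [11]. Describing a vector by a few multiplicative-weights corrections follows Hardt and Rothblum [12]. Logarithmic-size descriptions of equilibria appear in Lipton, Markakis and Mehta [13]. Entropy bounds on martingale variation are studied by Neyman [14]. Our lower bound starts from the hardness of free games, proved by Aaronson, Impagliazzo and Moshkovitz [15], and is related to their subsampling theorem.

## 3 COMPUTING EQUILIBRIA

The following results hold in both models. All algorithms are deterministic, and all proofs are in the appendix.

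**Theorem 1.** *Given the punishment values $w$, an $\varepsilon$-cover of $\mathbf V^w$ can be computed in time*
$$\min\big\{\mathrm{poly}(L)\,(P/\varepsilon)^{O(P)},\ L^{O(\varepsilon^{-2}\log m)}\big\}.$$
*The degree of the polynomial and the constants in the exponents are absolute.*

**Theorem 2.** *Suppose $\mathbf V^*(s)\ne\emptyset$ for every $s$. With no punishments supplied, an $\varepsilon$-cover of $\mathbf V^*$ can be computed within the bounds of Theorem 1, with $L$ replaced by $L/(\varepsilon(1-\gamma))$.*

The hypothesis always holds in the private model, because stationary Nash equilibria exist [16].

**Theorem 3.** *Assume ETH. There is a constant $\varepsilon>0$ such that, for every constant $t>0$, no algorithm computes $\varepsilon$-covers of $\mathbf V^w$ in time $L^{O((\log L)^{1-t})}$. The same holds for $\mathbf V^*$. Both statements hold for turn-based games with an unbounded number of players, an equilibrium at every state, and $1/(1-\gamma)=O(\log L)$.*

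### 3.1 SYSTEMS AND PLANS

We first put the incentive constraints in a common form. A *system* has a finite set $N$ of nodes. Each node $n$ has a reward $r_n\in[0,1]^P$, a continuation probability $\gamma_n\in(0,1)$, and a possibly empty polytope $\Delta_n$ of distributions on $N$, given by linear inequalities. The system also has a list of *tests* $(p,B,d)$, where $p$ is a player, $B\subseteq N$ and $d:B\to\mathbb Q$. All data are rational.

A *plan* is a Markov kernel $\kappa$ on a countable set of *positions*. Each position $h$ sits at a node $n(h)$, and the law of $n(h')$ under $\kappa(h,\cdot)$ must lie in $\Delta_{n(h)}$. At a position $h$ with node $n$, the plan stops and pays $r_n$ with probability $1-\gamma_n$. Otherwise it moves according to $\kappa$. The expected payment therefore satisfies
$$v(h)=(1-\gamma_n)r_n+\gamma_n\sum_{h'}\kappa(h,h')v(h').$$
The plan is *$\alpha$-admissible* if, for every position $h$ and every test,
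$$\sum_{h':\,n(h')\in B}\kappa(h,h')\,\big(v_p(h')-d(n(h'))+\alpha\big)\ge0. \tag{1}$$

A game and numbers $w_p(s)$ define a system $\Sigma(w)$ as follows.

- Each pair $(s,a)$ is a node with reward $R(s,a)$ and continuation probability $\gamma$. Its polytope consists of the distributions on pairs $(s',a')$ whose state marginal is $T(\cdot\mid s,a)$.
- Each state has a start node $\langle s\rangle$ with reward $0$ and continuation probability $1/2$. Its polytope consists of the distributions on $\{s\}\times A(s)$.
- For each $s$, each player $p$, each message $I$ to $p$, and each action $b$ other than the one $I$ recommends, there is a test $(p,\{s\}\times I,d)$ with
$$d(s,a)=(1-\gamma)R_p(s,(b,a_{-p}))+\gamma\sum_{s'}T(s'\mid s,(b,a_{-p}))\,w_p(s').$$

From now on let $\delta=\varepsilon/11$. Theorems 1 and 2 rest on the following statement.

**Proposition 4.** *Let a system have bit length $\ell$ and at most $M$ distinct reward vectors, where $M\ge2$. One can compute a finite, possibly empty, $10\delta$-admissible plan with this property: for every position $h$ of every $0$-admissible plan, the computed plan has a position at $n(h)$ whose value is within $5\delta$ of $v(h)$. The time is $\min\{\mathrm{poly}(\ell)(P/\delta)^{O(P)},\ \ell^{O(\delta^{-2}\log M)}\}$.*

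### 3.2 PHASES

The algorithm works with a finite forest whose vertices are called *phases*. A phase $\tau$ has an *entry node* $n_\tau$ and an *anchor* $u_\tau\in[0,1]^P$. The anchor estimates the value throughout the phase. We use two forests, one for each time bound, and each has a resolution $\eta\le\delta$.

**The grid forest.** Let $\eta=\delta^3/(72P)$. There is one phase for each entry node and each anchor in $\{0,\eta,\dots,1\}^P$. Every phase is a root.

**The word forest.** Let $\eta=\delta$ and $k_0=\lceil4\delta^{-2}\log_2M\rceil$. Let $\beta$ be a distribution on the distinct reward vectors, with mean $u$. The *correction* $(p,\pm)$ replaces it by the distribution
$$\beta'(r)=\beta(r)\Big(1\pm\frac\delta2(r_p-u_p)\Big).$$
A phase is a word of length at most $12k_0$ whose letters are nodes and corrections and whose last letter is a node. That letter is its entry node. Its anchor is the mean obtained by applying its corrections, in order, to the uniform distribution. Its parent is its longest proper prefix that ends in a node. Thus the roots are the words containing exactly one node.

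### 3.3 THE LINEAR PROGRAM

Let $W$ be a set of roots and let $\rho\in W$. The program $\mathrm{LP}(\rho,W)$ describes play that begins in $\rho$ and descends through its tree, until it either stops or *restarts* at a member of $W$.

For each phase $\tau$ in the tree of $\rho$ there are two kinds of nonnegative variables. The variable $y_\tau(n,n')$ represents moves from $n$ to $n'$ that stay in $\tau$. The variable $z_\tau(n,\sigma)$ represents moves from $n$ that end $\tau$ and enter $\sigma$, which is a child of $\tau$ or a member of $W$. Put
$$f_\tau(n,n')=y_\tau(n,n')+\sum_{\sigma:\,n_\sigma=n'}z_\tau(n,\sigma),\qquad x_\tau(n)=\sum_{n'}f_\tau(n,n').$$
Let $i_\rho=1$, and let $i_\sigma=\sum_n\gamma_nz_\tau(n,\sigma)$ for a child $\sigma$ of $\tau$. We intend $x_\tau(n)$ to be an expected visit count and $i_\tau$ to be the probability of entering $\tau$.

A phase ends with an *outcome*, which carries a vector $\omega$. The outcome is either a stop at a node $n$, with $\omega=r_n$, or an entry into a phase $\sigma$, with $\omega=u_\sigma$. Stops and restarts are called *final* outcomes.

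Let $E_{\tau,n}$ be the measure with mass $(1-\gamma_n)x_\tau(n)$ on the stop at $n$ and mass $\gamma_nz_\tau(n,\sigma)$ on each $\sigma$. Write $|E_{\tau,n}|$ for its total mass. Let $F_\tau$ be the restriction to final outcomes of $\sum_{\tau',n}E_{\tau',n}$, where $\tau'$ ranges over $\tau$ and its descendants.

The constraints, for all $\tau$, $n$ and $n'$, are these.

**(L1) Flow.** We require $x_\tau(n)=0$ or $f_\tau(n,\cdot)/x_\tau(n)\in\Delta_n$. This is linear once the inequalities of $\Delta_n$ are multiplied by $x_\tau(n)$. We also require
$$x_\tau(n')=i_\tau\mathbf 1[n'=n_\tau]+\sum_n\gamma_ny_\tau(n,n').$$

**(L2) Incentives.** For every test $(p,B,d)$,
$$\sum_{n'\in B}y_\tau(n,n')\big(u_{\tau,p}-d(n')+\delta\big)+\sum_{\sigma:\,n_\sigma\in B}z_\tau(n,\sigma)\big(u_{\sigma,p}-d(n_\sigma)+\delta\big)\ge0.$$

**(L3) Balance.** $\big\|\int(\omega-u_\tau)\,dE_{\tau,n}\big\|\le3\delta\,|E_{\tau,n}|$.

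**(L4) Accuracy.** $\big\|\int(\omega-u_\tau)\,dF_\tau\big\|\le2\eta\, i_\tau$.

**(L5) Progress.** In the word forest, $F_\rho$ must give mass at least $1/2$ to stops. In the grid forest, a stop has *score* $1$ and a restart has score $\|\omega-u_\rho\|$; the integral of the score under $F_\rho$ must be at least $\delta/3$.

Progress prevents a plan from renewing a promise indefinitely without paying it. Together with accuracy, it makes the value on entering a phase close to the anchor. This alone would not give subgame perfection, since large gains at one node of a phase could offset large losses at another. Balance excludes that possibility. An exact equilibrium need not be balanced as it stands, but we will show that it becomes so if phases are sometimes ended early at random.

```
W ← all roots of the forest
while LP(ρ, W) is infeasible for some ρ in W
    remove ρ from W
end
for each ρ in W
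    store a solution of LP(ρ, W)
end
return the plan defined by the stored solutions
```
Figure 1: Elimination of roots.

Figure 1 gives the algorithm. The returned plan has a position $(\tau,n)$ at node $n$ whenever $x_\tau(n)>0$ in a stored solution. Its kernel moves to $(\tau,n')$ with probability $y_\tau(n,n')/x_\tau(n)$, and to $(\sigma,n_\sigma)$ with probability $z_\tau(n,\sigma)/x_\tau(n)$. By (L1), every move of positive probability leads to a position, and the polytope constraints hold.

## 4 COMPUTING THE PUNISHMENTS

An approximate equilibrium cannot simply be used as a punishment. A player who restarts her own punishment in every period might collect its error many times. We therefore track the punished player's value on a fine grid, and leave the other coordinates to Proposition 4.

Let $\xi=1/\lceil3/(\delta(1-\gamma))\rceil$. The system $\Sigma_p(w)$ has nodes $(n,c)$, where $n$ is a node of $\Sigma(w)$ and $c\in\{0,\xi,\dots,1\}$. Rewards, continuation probabilities and tests ignore $c$. A distribution $\mu$ on pairs $(n',c')$ belongs to $\Delta_{(n,c)}$ if its first marginal lies in $\Delta_n$ and
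$$c+\xi\ge\begin{cases}(1-\gamma)R_p(s,a)+\gamma\,\mathbb E_\mu c'&\text{if }n=(s,a),\\ \mathbb E_\mu c'&\text{if }n=\langle s\rangle,\end{cases}\tag{2}$$
$$\sum_{n'\in B,\ c'}\mu(n',c')\big(c'+\xi-d(n')\big)\ge0\quad\text{for each test }(p,B,d)\text{ of player }p.\tag{3}$$

```
w ← 0
repeat
    for each player p
        apply Proposition 4 to Σ_p(w)
        for each state s
            c_p(s) ← least c such that the plan has a position at (⟨s⟩, c)
        end
    end
    if c_p(s) ≤ w_p(s) for all p and s, leave the loop
    w_p(s) ← max(w_p(s), c_p(s)) for all p and s
end
apply Proposition 4 to Σ(w)
```
Figure 2: Approximating all equilibria.

The policies produced by Figure 2 begin in the plan for $\Sigma(w)$. Whenever a player $p$ is to be punished and the new state is $s$, they switch to a fixed position at $(\langle s\rangle,c_p(s))$ in the last plan computed for $\Sigma_p(w)$. This rule also applies to deviations made during a punishment.

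## 5 CONCLUSION

With given punishments, the set computed in the limit by Murray and Gordon can be covered by approximate equilibria in time that depends on the discount factor only through its bit length. The time is polynomial for a fixed number of players. At fixed accuracy it is quasi-polynomial in general, which is essentially optimal under ETH. We have not optimized the exponents, and we do not know whether the dependence on $1/(1-\gamma)$ can also be removed from Theorem 2.

## References

[1] C. Murray and G. Gordon. Multi-robot negotiation: approximating the set of subgame perfect equilibria in general-sum stochastic games. Technical Report CMU-ML-06-114, 2006.

[2] J. Gan and R. Majumdar. Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.

[3] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

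[4] D. Abreu, B. Brooks and Y. Sannikov. Algorithms for stochastic games with perfect monitoring. *Econometrica* 88(4):1661–1695, 2020.

[5] C. Murray and G. Gordon. Finding correlated equilibria in general sum stochastic games. Technical report, Carnegie Mellon University, 2007.

[6] L. MacDermed and C. Isbell. Solving stochastic games. *NIPS*, 2009.

[7] L. MacDermed, K. Narayan, C. Isbell and L. Weiss. Quick polytope approximation of all correlated equilibria in stochastic games. *AAAI*, 2011.

[8] H. Zhang, Y. Cheng and V. Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. *EC*, 2023. arXiv:2412.16934.

[9] J. Hörner, T. Sugaya, S. Takahashi and N. Vieille. Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem. *Econometrica* 79, 2011.

[10] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56, 1988.

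[11] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[12] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[13] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[14] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.

[15] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014. arXiv:1401.6848.

[16] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28, 1964.

[17] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

## A Proofs

We first show that Figure 1 keeps every root needed to represent an exact plan. We then show that the surviving roots keep their promises. These two facts give Proposition 4, from which we derive Theorems 1 and 2. The lower bound comes last.

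### A.1 Definitions

Fix a $0$-admissible plan. To each position $h$ we assign a root $\rho(h)$. To each phase $\tau$ and position $h$ we assign a successor $\sigma(\tau,h)$, which is either a child of $\tau$ or $\rho(h)$. Both will have entry node $n(h)$ and an anchor within $\eta$ of $v(h)$.

In the grid forest, both are obtained by rounding $v(h)$ to the grid.

In the word forest we use *fitting*. To fit a distribution $\beta$ with mean $u$ to a vector $v$, repeat the following step while $\|v-u\|>\delta$: take the least $p$ with $|v_p-u_p|>\delta$, and apply the correction for $p$ with the sign of $v_p-u_p$.

**Lemma 1.** *Let $Z$ be a random reward vector with mean $v$, and let $\beta$ have full support. Each correction made in fitting $\beta$ to $v$ lowers $\mathbb E\ln(1/\beta(Z))$ by at least $\delta^2/4$. It preserves full support and moves the mean of $\beta$ by at most $\delta/2$.*

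**Proof:** The correction multiplies $\beta(r)$ by $1+t(r)$, where $|t(r)|\le\delta/2$ and $\mathbb E\,t(Z)>\delta^2/2$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the decrease is at least $\delta^2/2-\delta^2/4$. The other claims follow from $|t(r)|\le\delta/2$. □

The quantity $\mathbb E\ln(1/\beta(Z))$ is nonnegative, and it is at most $\ln M$ for the uniform distribution. Every $v(h)$ is the mean of the plan's payment. Hence fitting to $v(h)$ terminates, and it takes at most $k_0$ corrections from the uniform distribution.

Let $\rho(h)$ be the word consisting of those corrections followed by $n(h)$. To obtain $\sigma(\tau,h)$, append to $\tau$ the corrections that fit its distribution to $v(h)$, and then append $n(h)$. If the result is longer than $12k_0$, use $\rho(h)$ instead.

We next define a *simulation*, which runs the plan and divides the run into phases. It starts at a position $h_0$ in phase $\rho(h_0)$. Suppose it is at $h$ in phase $\tau$, with $\|v(h)-u_\tau\|\le\delta$, and let the plan take one step. Put $\tilde\omega=r_{n(h)}$ if the plan stops, and $\tilde\omega=v(h')$ if it moves to $h'$. Then $\mathbb E\tilde\omega=v(h)$.

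Call the step *forced* if it is a stop or if $\|\tilde\omega-u_\tau\|>\delta$. Its *size* is $1$ for a stop, $\|\tilde\omega-u_\tau\|$ for any other forced step, and $0$ otherwise. Let $g=g(\tau,h)$ be the expected size, and put
$$\theta=\frac g{g+\delta}.$$
A forced step always ends the phase. An unforced step ends it with probability $\theta$, using a fresh coin. If the phase ends on a move to $h'$, the next phase is $\sigma(\tau,h')$.

In all cases the new position has value within $\delta$ of its anchor, so the simulation can continue. It runs until its first final outcome.

### A.2 No exact value is lost

**Lemma 2.** *In one step of the simulation, let $X$ be the event that the phase ends. Then*
$$\big\|\mathbb E[(\tilde\omega-u_\tau)\mathbf 1_X]\big\|\le2\delta\Pr(X)\qquad\text{and}\qquad\Pr(X)\le2g/\delta.$$

**Proof:** We have
$$\mathbb E[(\tilde\omega-u_\tau)\mathbf 1_X]=(1-\theta)\,\mathbb E[(\tilde\omega-u_\tau)\mathbf 1_{\rm forced}]+\theta\,(v(h)-u_\tau).$$
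Its norm is at most $(1-\theta)g+\theta\delta=2\theta\delta$, and $\Pr(X)\ge\theta$. This proves the first inequality.

A forced step has size at least $\delta$, so it has probability at most $g/\delta$. Since $\theta\le g/\delta$ as well, the second inequality follows. □

**Lemma 3.** *Figure 1 never removes a root $\rho(h_0)$, where $h_0$ is a position of a $0$-admissible plan.*

**Proof:** Suppose $W$ still contains all such roots. It suffices to show that $\mathrm{LP}(\rho(h_0),W)$ is feasible.

Run the simulation from $h_0$. Let $\gamma_ny_\tau(n,n')$ and $\gamma_nz_\tau(n,\sigma)$ be the expected numbers of the corresponding moves. These are finite because $\max_n\gamma_n<1$, and every restart leads into $W$. Then $x_\tau(n)$ is the expected number of visits to $n$ in phase $\tau$, and $i_\tau$ is the probability of entering $\tau$.

*(L1).* The flow equation counts arrivals. If $x_\tau(n)>0$, then $f_\tau(n,\cdot)/x_\tau(n)$ is an average of points of the closed convex set $\Delta_n$.

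*(L2).* After a move to $h'$, the current anchor $u$ satisfies $u_p+\delta\ge v_p(h')$. Substitute this in (1) with $\alpha=0$, and sum over the expected visits to $n$ in $\tau$.

*(L3).* When a phase ends, $\|\omega-\tilde\omega\|\le\eta\le\delta$. Combine this with the first inequality of Lemma 2, and sum over visits.

*(L4).* The values of the successive positions, followed by the payment, form a bounded martingale. Revealing the coins does not change this. By optional stopping, conditional on the history up to the entry into $\tau$, the vector $\tilde\omega$ at the final outcome has mean equal to the value at entry. That value is within $\eta$ of $u_\tau$. Replacing $\tilde\omega$ by $\omega$ costs at most another $\eta$.

*(L5), grid forest.* Exactly one phase ends during the simulation. Summing the second inequality of Lemma 2 over visits shows that the last step has expected size at least $\delta/2$. Its score is at least its size minus $\eta$, and $\delta/2-\eta\ge\delta/3$.

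*(L5), word forest.* Consider the simulation with no limit on word length, run until the plan stops and pays $Z$. Let $K$ be its number of phases. Let $C$ be its total number of corrections, including those of the root.

Whenever a correction is made at a position $h$, the conditional mean of $Z$ is $v(h)$. Let $\beta_j$ be the distribution after $\min(j,C)$ corrections. Lemma 1, applied conditionally, gives
$$\mathbb E\ln\frac1{\beta_{j+1}(Z)}\le\mathbb E\ln\frac1{\beta_j(Z)}-\frac{\delta^2}4\Pr(C>j).$$
Summing over $j$ yields $\mathbb EC\le4\delta^{-2}\ln M\le k_0$.

A forced step other than the stop is followed by some number $j\ge1$ of corrections. By Lemma 1, its size is at most $\delta+j\delta/2\le2\delta j$. The sizes of all steps therefore sum to at most $1+2\delta C$. The second inequality of Lemma 2 now gives
$$\mathbb EK\le\frac2\delta(1+2\delta k_0)\le5k_0.$$

The last word has length $C+K$, whose mean is at most $6k_0$. By Markov's inequality, it exceeds $12k_0$ with probability at most $1/2$. Outside that event, the actual simulation agrees with the unlimited one and ends with a stop. □

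### A.3 The surviving roots keep their promises

In this subsection $v$ denotes values in the returned plan, and $W$ is the final set of roots. Lemmas 4 and 5 are vacuous if $W$ is empty.

Start the returned plan at $(\rho,n_\rho)$ and run it until its first final outcome. Its expected visit counts solve $x=\mathbf 1_{(\rho,n_\rho)}+xQ$, where $Q$ is the matrix of probabilities of non-final moves. The row sums of $Q$ are at most $\max_n\gamma_n<1$, so the solution is unique. By (L1), the stored numbers $x_\tau(n)$ solve the same equation. They are therefore the actual visit counts.

During this run a phase $\tau$ is entered at most once, and its descendants can be reached only through it. So if $i_\tau>0$, the first final outcome from $(\tau,n_\tau)$ has law $F_\tau/i_\tau$.

**Lemma 4.** *Every $\rho\in W$ satisfies $\|v(\rho,n_\rho)-u_\rho\|\le4\delta$.*

**Proof:** Let $e$ be the largest of these errors. In the word forest, the first final outcome has mean within $2\delta$ of $u_\rho$ by (L4). Its vector is the exact payment if it is a stop, and is within $e$ of the continuation value if it is a restart. By (L5), $e\le2\delta+e/2$.

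In the grid forest, let $u_0=u_\rho,u_1,\dots,u_K$ be the initial anchor followed by the vectors of the successive outcomes. The last vector $u_K$ is the payment, and $\mathbb EK<\infty$.

Condition on the history up to $u_j$, with $j<K$, and put $D=u_{j+1}-u_j$. By (L4), $\|\mathbb ED\|\le2\eta$. By (L5) and Jensen's inequality, $\mathbb E[\|D\|_2^2+\mathbf 1_{\rm stop}]\ge\delta^2/9$. Hence
$$\mathbb E\big[\|u_{j+1}\|_2^2-\|u_j\|_2^2+\mathbf 1_{\rm stop}\big]\ge\frac{\delta^2}9-4P\eta\ge\frac{\delta^2}{18}.$$
Along any run, the bracketed terms sum to at most $P+1\le2P$. Thus $\mathbb EK\le36P/\delta^2$, and
$$\|v(\rho,n_\rho)-u_\rho\|=\|\mathbb Eu_K-u_0\|\le2\eta\,\mathbb EK\le\delta.\qquad\square$$

**Lemma 5.** *Every position satisfies $\|v(\tau,n)-u_\tau\|\le9\delta$.*

**Proof:** By (L4) and Lemma 4, every phase $\sigma$ with $i_\sigma>0$ satisfies
$$\|v(\sigma,n_\sigma)-u_\sigma\|\le2\eta+4\delta\le6\delta.$$
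Fix $\tau$, and choose the position $(\tau,n)$ that maximizes $G=\|v(\tau,n)-u_\tau\|$. Its value equation can be written as
$$x_\tau(n)\big(v(\tau,n)-u_\tau\big)=\gamma_n\sum_{n'}y_\tau(n,n')\big(v(\tau,n')-u_\tau\big)+\int(\omega-u_\tau)\,dE_{\tau,n}+\gamma_n\sum_\sigma z_\tau(n,\sigma)\big(v(\sigma,n_\sigma)-u_\sigma\big).$$
The coefficients of the first term sum to $x_\tau(n)-|E_{\tau,n}|$. The second term is bounded by (L3), and the third by the entry bound above. Therefore
$$x_\tau(n)G\le\big(x_\tau(n)-|E_{\tau,n}|\big)G+3\delta|E_{\tau,n}|+6\delta|E_{\tau,n}|.$$
Since $|E_{\tau,n}|\ge(1-\gamma_n)x_\tau(n)>0$, we get $G\le9\delta$. □

**Proof of Proposition 4:** Lemma 5 and (L2) give (1) with $\alpha=10\delta$. If $h$ is a position of a $0$-admissible plan, then $\rho(h)$ survives by Lemma 3. By Lemma 4, its entry position has value within $4\delta+\eta\le5\delta$ of the value of $h$.

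If the forest has $\Phi$ phases, Figure 1 solves $O(\Phi^2)$ linear programs. Their bit lengths are polynomial in $\Phi$, $\ell$, $\log(1/\delta)$ and the bit length of the anchors. The exact values of the returned plan come from one linear system of similar size.

The grid forest has $|N|(1+72P/\delta^3)^P$ phases. The word forest has at most $(|N|+2P)^{12k_0+1}$ phases. A correction at most doubles the bit length of a common denominator of $\beta$ and adds $O(\ell+\log(1/\delta))$ bits. So its anchors have $2^{O(k_0)}\mathrm{poly}(\ell)$ bits. Both time bounds follow from polynomial-time linear programming. □

### A.4 From plans to equilibria

A position at $\langle s\rangle$ in a plan for $\Sigma(w)$ describes obedient play from $s$. Given the previous position $h$ and the current state, the device draws $h'$ from $\kappa(h,\cdot)$ conditioned on that state. It recommends the action of $n(h')$ and uses $h'$ as its memory symbol.

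The game value conditional on $h'$ is then $v(h')$, and the game value from $s$ is twice the value of the start position. The same construction applies to $\Sigma_p(w)$. Write $w^*_p(s)=\inf\{V_p:V\in\mathbf V^*(s)\}$.

**Lemma 6.** *If $V\in\mathbf V^w(s)$, then $\Sigma(w)$ has a $0$-admissible plan with a position at $\langle s\rangle$ of value $V/2$. The same holds for $V\in\mathbf V^*(s)$ whenever $w\le w^*$.*

**Proof:** Take one start position, and one position for each obedient history of positive probability that ends with a draw of the device. Use the equilibrium's transition probabilities as the kernel.

Suppose $p$ deviates once, to $b$ after message $I$, and conforms from then on. From the next state $s'$ she receives exactly $w_p(s')$ in the first case. In the second case she receives at least $w^*_p(s')\ge w_p(s')$. The deviation is unprofitable, which gives (1) with $\alpha=0$ for the corresponding test. □

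**Lemma 7.** *Let $\alpha,\zeta\ge0$. Suppose a policy follows an $\alpha$-admissible plan while everyone obeys. Suppose also that, after $p$ alone disobeys and the state becomes $s'$, no strategy gives her more than $w_p(s')+\zeta$. Then at any history where the plan is being followed, and after any message, she can gain at most $\alpha+\zeta$.*

**Proof:** It is enough to consider pure strategies of $p$. Couple such a strategy with obedience until the first period in which it disobeys. Whether it does so in a given period, and with which action, is determined by the public history and her message.

Condition on this information. Her value from that period on is at most $\mathbb Ed+\zeta$, where $d$ belongs to the corresponding test. By (1), permanent obedience gives at least $\mathbb Ed-\alpha$. Now average over the first period of disobedience, whose discount weight is at most $1$. □

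**Proof of Theorem 1:** Apply Proposition 4 to $\Sigma(w)$, for which $\ell=\mathrm{poly}(L)$ and we may take $M=m+1$. List the trigger policies that begin at the returned positions at $\langle s\rangle$.

After a deviation, play is an exact equilibrium. Before one, Lemma 7 with $\zeta=0$ bounds every gain by $10\delta\le\varepsilon$. By Lemma 6 and Proposition 4, every $V\in\mathbf V^w(s)$ is within $2\cdot5\delta\le\varepsilon$ of a listed value. □

For the rest of this subsection, assume the hypothesis of Theorem 2.

**Lemma 8.** *In Figure 2, every $c_p(s)$ is defined, and $w\le w^*$ throughout. The loop runs at most $P|S|/\xi+1$ times.*

**Proof:** Initially $w=0\le w^*$. Assume $w\le w^*$, and let $c$ be $w^*_p(s)$ rounded down to a multiple of $\xi$. Choose $V\in\mathbf V^*(s)$ with $V_p<c+\xi$, and take its plan from Lemma 6.

Label the start position with $c$, and label every other position $h$ with $v_p(h)$ rounded down. The value equation gives (2), and admissibility gives (3). We obtain a $0$-admissible plan for $\Sigma_p(w)$.

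By Proposition 4, the computed plan has a position at $(\langle s\rangle,c)$. Hence $c_p(s)\le c\le w^*_p(s)$, which preserves the invariant. Every iteration except the last raises some coordinate of $w$ by at least $\xi$. □

**Lemma 9.** *Under the policies of Section 4, a player $p$ whose punishment starts at $s$ can obtain at most $w_p(s)+\delta$ while the others obey.*

**Proof:** Play remains in the finite plan for $\Sigma_p(w)$, possibly with restarts. For a position $h$ of that plan, let $J(h)$ be the supremum of $p$'s value from the period in which the successor of $h$ is drawn, averaged over that period's state. Let $\bar c(h)$ be the expected label of the successor, and put
$$e=\max\Big\{0,\ \max_h\big(J(h)-\bar c(h)\big)\Big\}.$$
By (2), a fresh punishment at $s'$ gives her at most
$$c_p(s')+\xi+e\le w_p(s')+\xi+e.$$

Now condition on $h$, the new state and her message. Let $c'$ be the label of the new position. If she obeys in this period, (2) bounds her value by $\mathbb Ec'+\xi+\gamma e$. If she disobeys, her value is at most $\mathbb Ed+\gamma(\xi+e)$, and (3) bounds this by $\mathbb Ec'+2\xi+\gamma e$.

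Averaging gives $J(h)\le\bar c(h)+2\xi+\gamma e$. Hence $e\le2\xi/(1-\gamma)$, and $\xi+e\le3\xi/(1-\gamma)\le\delta$. □

**Proof of Theorem 2:** After every history, one of the $P+1$ final plans is being followed, and each is $10\delta$-admissible for the final $w$. Lemmas 7 and 9 bound every gain by $11\delta=\varepsilon$. Since $w\le w^*$, Lemma 6 and Proposition 4 show that the listed values cover $\mathbf V^*$.

Each system has at most $m+1$ distinct reward vectors. Its bit length, and the number of systems solved, are polynomial in $L/(\varepsilon(1-\gamma))$. The time bounds follow from Proposition 4. □

### A.5 The lower bound

The notation in this subsection is local. A *free game* has question sets $X,Y$, answer sets $A,B$, and a table $\phi:X\times Y\times A\times B\to[0,1]$. Its size is $n=|X||Y||A||B|$. Its value is the maximum of $\mathbb E\,\phi(x,y,f(x),g(y))$ over functions $f$ and $g$, where $x$ and $y$ are independent and uniform.

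We use two published facts.

1. There is a constant $c>0$ and a reduction, running in time $2^{\sqrt q\,\mathrm{polylog}\,q}$, from 3SAT formulas of size $q$ to free games. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $1-c$ [15, Theorem 6 and the paragraph after it].
2. A martingale $\pi_0,\dots,\pi_k$ of distributions on at most $n$ points satisfies $\sum_i\mathbb E\|\pi_i-\pi_{i-1}\|_1\le\sqrt{2k\ln n}$ [14].

Fix $\varepsilon\le c/8$. Given a free game, put $k=\lceil2c^{-2}\log_2n\rceil+1$. We build a stochastic game with a player $0$ and one player for each pair $(x,a)\in X\times A$.

After one idle period there are $k$ rounds of two periods each. In round $i$, the state displays a fresh uniform question $x_i$, and player $0$ chooses $a_i\in A$. Player $(x_i,a_i)$ then accepts or objects. After the last round the state displays a fresh uniform question $y$, and player $0$ chooses $b\in B$. The game then enters an absorbing state.

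The state records only the period, the current question and answer, and whether anyone has objected. Rewards are zero before absorption, and afterwards they are as follows.

- If nobody objected, player $0$ receives $1$ and player $(x,a)$ receives $\phi(x,y,a,b)$.
- If somebody objected, player $0$ receives $0$ and everyone else receives $1$.

Absorption takes $H=2k+2$ periods. Set $\gamma=1-\varepsilon/H$, so that $\gamma^H\ge1-\varepsilon$. The game is turn-based, has size polynomial in that of the free game, and has $1/(1-\gamma)=O(\log n)$.

The profile in which everyone always objects and player $0$ gives fixed answers is an exact equilibrium from every state. Indeed, an objector obtains her largest possible value, and player $0$ cannot affect her own. We supply this profile as every player's punishment. Its values are computed by backward induction.

**Lemma 10.** *If the free game has value $1$, some trigger equilibrium gives player $0$ at least $1-\varepsilon$. If it has value at most $1-c$, every $\varepsilon$-equilibrium gives player $0$ less than $1-2\varepsilon$.*

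**Proof:** In the first case, let player $0$ answer according to perfect strategies $f$ and $g$, and let everyone accept. Every player who moves then receives her largest possible value, so no deviation is profitable.

In the second case, suppose an $\varepsilon$-equilibrium gives player $0$ at least $1-2\varepsilon$. The event $O$ that somebody objects then has probability at most $2\varepsilon$.

Let $\mathcal F_i$ be the public history at the start of the second period of round $i$, and let $\mathcal F_0$ be trivial. Let $\pi_i$ be the conditional law of $(y,b)$ given $\mathcal F_i$, and put
$$U_i(x,a)=\mathbb E_{\pi_i}\phi(x,y,a,b).$$

Given $\mathcal F_i$, player $(x_i,a_i)$ can secure $1-\varepsilon$ by objecting. Her equilibrium value is therefore at least $1-2\varepsilon$. It is also at most $U_i(x_i,a_i)+\Pr(O\mid\mathcal F_i)$. Hence
$$\mathbb E\,U_i(x_i,a_i)\ge1-4\varepsilon.$$

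Given $\mathcal F_{i-1}$, both $x_i$ and $y$ are uniform. So $\pi_{i-1}$ describes a randomized rule for answering $y$ in the free game, and
$$\mathbb E\,U_{i-1}(x_i,a_i)\le\mathbb E\,\frac1{|X|}\sum_x\max_aU_{i-1}(x,a)\le1-c.$$

Since $\|U_i-U_{i-1}\|\le\frac12\|\pi_i-\pi_{i-1}\|_1$, the two bounds give $\mathbb E\|\pi_i-\pi_{i-1}\|_1\ge2(c-4\varepsilon)\ge c$ for every $i$. Fact 2 then gives $kc\le\sqrt{2k\ln n}$, which contradicts the choice of $k$. □

**Proof of Theorem 3:** The equilibrium in Lemma 10 has its value in both $\mathbf V^w$ and $\mathbf V^*$. So an $\varepsilon$-cover of either family lists, at the initial state, a value of at least $1-2\varepsilon$ for player $0$ exactly when the formula is satisfiable.

The game has $\log L\le\sqrt q\,\mathrm{polylog}\,q$. We may assume $t<1$. An algorithm running in time $L^{O((\log L)^{1-t})}$ would then decide 3SAT in time $2^{o(q)}$. By the sparsification lemma [17], this contradicts ETH. □
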